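# The Exact Label Complexity of Efficient Co-Training under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses two views of each example to learn from few labels. Diakonikolas, Ma, Ren and Tzamos (2024) showed that, under $\lambda$-weak dependence, an efficient online learner with mistake bound $M$ yields an efficient stream-based co-training algorithm with $\tilde O(M/\alpha)$ label queries, where $\alpha$ is the mass of the rarer class. They asked whether efficient algorithms must depend on $\alpha$, since inefficient ones need not.

We strengthen their theorem to an optimal one and answer their question. Our reduction makes $(1+\rho)M/\alpha$ queries, plus lower-order terms, over an *infinite* stream, for any constant $\rho>0$. It makes $O(M/\lambda)$ prediction mistakes in total and reaches error $\epsilon$ after $O(M/(\lambda\epsilon))$ unlabeled examples, without knowing $\epsilon$, $\lambda$ or $\alpha$. Conversely, assuming the hardness of Learning Parity with Noise (LPN), polynomial-time algorithms need $(1-o(1))M/\alpha$ queries in the worst case, even when the views are conditionally independent. We also show that the factor $1/\alpha$ persists in the pool-based model, and that our unlabeled sample complexity is unconditionally optimal among label-efficient learners.

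## 1. Introduction

In many classification tasks, examples are plentiful and labels are expensive. Co-training (Blum & Mitchell, 1998) addresses the case in which each example has two views, either of which determines the label. An unlabeled example is then informative, because the classifiers for the two views must agree on it. Under weak dependence (Abney, 2002; Blum & Mansour, 2017), two classifiers that almost always agree are close to a constant, to the target, or to its negation. With unlimited computation, a handful of labels therefore suffices.

Finding a nonconstant agreeing pair can be computationally hard. Diakonikolas et al. (2024) avoided this difficulty by letting the learner choose which examples of a stream to label. Their main theorem turns an online learner with mistake bound $M$ into an efficient co-training algorithm that uses $\tilde O(M/\alpha)$ labels and $\mathrm{poly}(M,1/\alpha,1/(\lambda\epsilon))$ unlabeled examples.

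The factor $1/\alpha$ is a serious cost. When one class is rare, a natural goal is error $\alpha/2$, and ordinary supervised learning achieves this with about $M/\alpha$ labels and a single view. Diakonikolas et al. left the necessity of this factor as an open question. We study its quantitative form:

*How many labels, and how many unlabeled examples, does efficient co-training need for a class with mistake bound $M$?*

We work in the same model as they do, and also consider its pool-based relaxation.

**Definition 1.1** (Active Learning). Examples $x^{(1)},x^{(2)},\dots$ are drawn independently from a distribution $D$, and their labels are hidden. A *stream-based* learner sees them one at a time and may query the label of an example only before seeing the next one. A *pool-based* learner sees its whole sample and then queries labels adaptively in any order.

### 1.1. Our Contributions

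**An Optimal Reduction to Online Learning.** Suppose the views have online learners with mistake bounds $M_1$ and $M_2$. Theorem 3.2 gives an algorithm that, up to lower-order terms, makes
$$(1+\rho)\frac{\min(M_1,M_2)}{\alpha}+|M_1-M_2|$$
queries. Only the *easier* view pays for the class imbalance. The algorithm has no target accuracy: it runs forever with finitely many queries and finitely many prediction mistakes, and its error after $T$ examples decays as $1/T$.

**A Sharp Threshold at $M/\alpha$.** Theorem 4.1 shows that, under LPN, the leading constant $1$ cannot be lowered. The hard class consists of hyperplanes over a finite field, and the views are conditionally independent. With $(1-\eta)M/\alpha$ queries, no efficient learner beats the constant hypothesis by a constant factor. With $(1+\eta)M/\alpha$ queries, our algorithm reaches any inverse-polynomial error. This settles the open question of Diakonikolas et al. (2024). Theorem 4.2 shows that a pool does not remove the factor $1/\alpha$ either.

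**Optimal Use of Unlabeled Data.** Theorem 4.3 shows unconditionally that a learner with $o(M/\epsilon)$ labels needs $\Omega(M/(\lambda\epsilon))$ unlabeled examples.

| | Diakonikolas et al. (2024) | Theorem 3.2 | Lower bound |
|---|---|---|---|
| Label queries | $\tilde O(M/\alpha)$ | $(1+\rho+o(1))M/\alpha$ | $(1-o(1))M/\alpha$, under LPN |
| Unlabeled examples | $\mathrm{poly}(M,\frac1\alpha,\frac1{\lambda\epsilon})$ | $O(M/(\lambda\epsilon))$ | $\Omega(M/(\lambda\epsilon))$ |
| Mistakes on an infinite stream | no bound | $O(M/\lambda)$ | |
| Needs $\epsilon$ and $\lambda$ as input | yes | no | |

*Table 1. Comparison for $M_1=M_2=M$, constant confidence and constant $\rho>0$.*

### 1.2. Related Work

**Theory of Co-Training.** Blum & Mitchell (1998) analyzed conditionally independent views, and Balcan et al. (2004) introduced an expansion condition. Blum & Mansour (2017) gave an efficient algorithm for margin halfspaces under weak dependence and further distributional assumptions. Our Lemma 3.3 is a variant of their structural lemma.

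**Active Co-Training.** Querying examples on which the views disagree goes back to Muslea et al. (2006). The closest work is Diakonikolas et al. (2024), from which we take the idea of charging these queries to online learners. They detect a nearly constant pair with an unlabeled test calibrated to $\epsilon$ and $\lambda$. We replace that test by a small reusable store of labeled examples. Its analysis follows the sample compression method of Littlestone & Warmuth (1986), and our final vote is a standard online-to-batch conversion (see Littlestone, 1989).

**Lower Bounds for Rare Classes.** Diakonikolas, Kane & Ma (2025) proved that pool-based learning of Gaussian halfspaces of bias $\alpha$ in $\mathbb R^d$ needs $\tilde\Omega(d/(\alpha\log N))$ labels from a pool of size $N$. Their bound is information-theoretic and concerns one view, whereas the obstruction in co-training is computational. Like theirs, our pool-based argument enumerates transcripts with few minority labels. Cryptographic gaps between efficient and inefficient sample complexity originate with Decatur et al. (1997).

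**Noisy Subspaces.** Our hard distribution is a two-view version of learning a subspace with noise (Dodis et al., 2009; see also Chen et al., 2021) and of LPN over large fields (Ishai et al., 2009). Liu et al. (2024) study reductions between LPN over different rings. Hiding a small hard instance inside a larger one is familiar from leakage-resilient cryptography (Dodis et al., 2009; Goldwasser et al., 2010). Our setting also requires giving the two views identical noise patterns, and answering adaptive label queries without knowing the labels.

## 2. Notations and Preliminaries

**Definition 2.1** (Co-Training Assumption). Let $X=X_1\times X_2$, and let $H_i$ be a class of functions $X_i\to\{\pm1\}$. A distribution $D$ on $X$ satisfies the co-training assumption with targets $h_i^*\in H_i$ if $h_1^*(x_1)=h_2^*(x_2)$ almost surely. The common value is the label $y(x)$.

Write $\alpha_y=\Pr(y(x)=y)$ and $\alpha=\min(\alpha_{+1},\alpha_{-1})$, and assume $\alpha>0$. Let $D^y$ be $D$ conditioned on label $y$, with marginals $D_1^y$ and $D_2^y$.

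**Definition 2.2** (Weak Dependence). For $\lambda\in(0,1]$, the distribution $D$ is $\lambda$-weakly dependent if $D^y\ge\lambda\,(D_1^y\times D_2^y)$ as measures for both $y$. The case $\lambda=1$ is conditional independence.

The error of a hypothesis $g$ is $\mathrm{err}(g)=\Pr(g(x)\ne y(x))$. For a pair $f=(f_1,f_2)$, put $\mathrm{unl}(f)=\Pr(f_1(x_1)\neq f_2(x_2))$. Distances between distributions are in total variation unless stated otherwise.

**Definition 2.3** (LPN). Let $s\in\mathbb F_2^\kappa$ be uniform. An $\mathrm{LPN}(\kappa,p)$ sample is $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F_2^\kappa$ is uniform and $e\sim\mathrm{Bernoulli}(p)$. The problem is *$S$-hard* if no circuit of size $S$ distinguishes independent samples with a common secret $s$ from uniform vectors with advantage above $1/S$. LPN with noise rate $p=p(\kappa)$ is *hard* if, for every constant $c$, it is $\kappa^c$-hard for all large $\kappa$.

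For constant $p$, the best known algorithm takes time $2^{O(\kappa/\log\kappa)}$ (Blum et al., 2003). We will also use a standard martingale bound.

**Lemma 2.4.** *Let $\xi_t\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $\pi_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. For $s,\Lambda>0$, each of the following holds for all $T$ simultaneously with probability at least $1-e^{-\Lambda}$:*
$$\text{(a)}\ \ \sum_{t\le T}\pi_t\le(1+s)\Big(\sum_{t\le T}\xi_t+\frac\Lambda s\Big),\qquad\quad \text{(b)}\ \ \sum_{t\le T}\xi_t\le2\sum_{t\le T}\pi_t+\Lambda .$$

*Proof.* For real $\theta$, the process $\exp\big(\theta\sum\xi_t-(e^\theta-1)\sum\pi_t\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. For (a), take $\theta=-s$ and use $1-e^{-s}\ge s/(1+s)$. For (b), take $\theta=1$. □

## 3. Optimal Co-Training via Online Classification

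This section gives our reduction. We first fix the online model.

**Definition 3.1** (Mistake Bound). A deterministic online learner maintains a hypothesis, which it may update after each labeled example. It has mistake bound $M$ for a class $H$ if, on every sequence labeled by a member of $H$, at most $M$ examples are misclassified by the hypothesis held when they arrive.

**Theorem 3.2.** *Let $D$ satisfy the co-training assumption and $\lambda$-weak dependence. Let $\mathcal A_i$ be an online learner for $H_i$ with mistake bound $M_i\ge1$, and put $m=\min(M_1,M_2)$ and $K=M_1+M_2$. For $\rho\in(0,1]$ and $\delta\in(0,1)$, run Algorithm 1 on an infinite stream. There is a number*
$$B=O\Big(\frac{K+\log(1/\delta)}{\rho\lambda}\Big)$$
*such that, with probability at least $1-\delta$, all of the following hold.*

1. *The total number of label queries is at most*
$$(1+\rho)\frac m\alpha+|M_1-M_2|+O\Big(\frac{\log(K/\delta)}{\rho\alpha}\Big).$$
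2. *At most $B$ of the predictions $g_t(x^{(t)})$ are wrong.*
3. *For every $T\ge1$, $\mathrm{err}(\hat h_T)\le B/T$.*

*The first $T$ rounds take at most $K$ updates of the online learners and $O(T+Kr)$ evaluations of their hypotheses, with $r$ as in Algorithm 1.*

---

**Algorithm 1** WITNESS-REDUCTION$(\mathcal A_1,\mathcal A_2)$

**Input:** online learners $\mathcal A_1,\mathcal A_2$, their mistake bounds, and $\rho,\delta$.

Set $r=\lceil\rho m/4+\log_2(8(K+1)/\delta)\rceil$. Start with empty lists of *witnesses* $W_{+1},W_{-1}$. Throughout, $f_i$ is the current hypothesis of $\mathcal A_i$.

**For** $t=1,2,\dots$:

1. *Purge.* While there are $y$ and $z\in W_y$ with $f_1(z_1)=f_2(z_2)=-y$: take the oldest such witness, give $(z_i,y)$ to $\mathcal A_i$ for both $i$, and delete $z$.
2. *Refill round.* If $|W_y|<r$ for some $y$ (choosing $y=+1$ if both qualify), set $g_t\equiv-y$. Query $x^{(t)}$, and add it to $W_y$ if its label is $y$.
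3. *Regular round.* Otherwise, set $g_t(x)=f_1(x_1)$. If $f_1(x^{(t)}_1)\ne f_2(x^{(t)}_2)$, query $x^{(t)}$ and give its labeled view to the learner that erred.

**Output after $T$ rounds:** the majority vote $\hat h_T$ of $g_1,\dots,g_T$.

---

We first explain the idea. A query on a disagreement always exposes a mistake, so such queries are cheap. The danger is that both views are wrong on almost all of one class, since they may then never disagree. The witnesses detect this situation. A witness costs about $1/\alpha$ labels, but it is spent only when it forces a mistake from *both* learners, so at most $m$ witnesses are ever spent. The remaining issue is that the same witnesses are reused against adaptively chosen hypotheses.

For a pair $f$, let $C_y(f)=\{x: f_1(x_1)=y\text{ or }f_2(x_2)=y\}$. Call $f$ *$\tau$-covering* if $D^y(C_y(f))\ge\tau$ for both $y$.

**Lemma 3.3.** *If $f$ is $\tau$-covering, then $\mathrm{err}(f_1)\le 2\,\mathrm{unl}(f)/(\lambda\tau)$.*

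*Proof.* Fix $y$. Under $D^y$, let $p_i$ be the probability that $f_i$ is wrong, $w_y$ the probability that both are wrong, and $u_y$ the probability that they disagree. Then $w_y\le\min(p_1,p_2)$ and $\tau\le1-w_y\le(1-p_1)+(1-p_2)$. Weak dependence gives
$$u_y\ge\lambda\big(p_1(1-p_2)+p_2(1-p_1)\big)\ge\lambda w_y(1-w_y)\ge\lambda\tau w_y .$$
Hence $p_1\le w_y+u_y\le2u_y/(\lambda\tau)$. Average over $y$. □

**Lemma 3.4.** *Let $\tau=r/(2e(m+r))$. With probability at least $1-\delta/4$, the pair used in every regular round is $\tau$-covering.*

*Proof.* Each deletion is a mistake of both learners. So there are at most $m$ deletions, and at most $m+r$ witnesses of each label are ever stored.

Fix $y$. Draw $z^1,\dots,z^{m+r}\sim D^y$ independently of each other and of the stream. Whenever a refill round for $y$ receives an example with label $y$, replace that example by the next unused $z^a$. This does not change the law of the execution.

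For $I\subseteq[m+r]$ with $|I|=r$, define the *$I$-blind execution* by making the purge step ignore the witnesses $z^a$ with $a\in I$. This execution also makes at most $m$ deletions. It counts the ignored witnesses but never reads them. Its successive hypothesis pairs $f^{I,0},f^{I,1},\dots$, of which there are at most $K+1$, are therefore independent of $(z^a)_{a\in I}$.

Call $(I,j)$ *bad* if $f^{I,j}$ exists, $D^y(C_y(f^{I,j}))<\tau$, and $z^a\in C_y(f^{I,j})$ for all $a\in I$. By independence and a union bound, a bad $(I,j)$ exists with probability at most
$$(K+1)\binom{m+r}{r}\tau^r\le(K+1)2^{-r}\le\delta/8 .$$

Now suppose the actual execution uses, in a regular round, a pair $f$ with $D^y(C_y(f))<\tau$. Let $I$ index the $r$ witnesses then in $W_y$. None of them has ever been selected by a purge, so the actual and $I$-blind executions coincide up to this round. Thus $f=f^{I,j}$ for some $j$. The purge has just ended, so all these witnesses lie in $C_y(f)$, and $(I,j)$ is bad. A union bound over $y$ completes the proof. □

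*Proof of Theorem 3.2.* Put $\Lambda=\ln(4/\delta)$ and $s=\rho/4$. Let $k\le m$ be the total number of deletions. Every example given to a learner is a mistake of that learner, so at most $K-2k$ regular rounds make a query. At most $k+2r$ witnesses are ever stored. The type of round $t$, and the function $g_t$, are determined by the first $t-1$ examples.

Apply Lemma 2.4(a) to the indicator that round $t$ stores a witness. In a refill round for $y$, its conditional mean is $\alpha_y=\mathrm{err}(g_t)$. So with probability at least $1-\delta/4$,
$$\alpha\cdot\#\{\text{refill rounds}\}\le\sum_{t\text{ refill}}\mathrm{err}(g_t)\le(1+s)(k+2r+\Lambda/s).\tag{1}$$
Apply Lemma 2.4(a) again, with parameter $1$ in place of $s$, to the indicator that round $t$ is regular and makes a query. Writing $f^t$ for the pair used in round $t$, with probability at least $1-\delta/4$,
$$\sum_{t\text{ regular}}\mathrm{unl}(f^t)\le2(K+\Lambda).\tag{2}$$
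By Lemma 2.4(b), with probability at least $1-\delta/4$,
$$\#\{t:g_t(x^{(t)})\ne y(x^{(t)})\}\le2\sum_t\mathrm{err}(g_t)+\Lambda.\tag{3}$$
Assume (1)–(3) and the conclusion of Lemma 3.4.

We begin with the labels. By (1), their number is at most
$$(1+s)(k+2r+\Lambda/s)/\alpha+K-2k .$$
Since $1/\alpha\ge2$, this expression increases with $k$, so we may replace $k$ by $m$. We have $K-2m=|M_1-M_2|$, $\;2r\le\rho m/2+O(\log(K/\delta))$, and $(1+\rho/4)(1+\rho/2)\le1+\rho$. This proves item 1.

Next, $1/\tau\le2e(1+4/\rho)$. Combining (1), (2) and Lemma 3.3 gives
$$\sum_{t\ge1}\mathrm{err}(g_t)\le(1+s)(m+2r+\Lambda/s)+\frac{4(K+\Lambda)}{\lambda\tau}=O\Big(\frac{K+\Lambda}{\rho\lambda}\Big).$$
Item 2 follows from (3). The majority vote errs only where at least half of the $g_t$ err, so $\mathrm{err}(\hat h_T)\le\frac2T\sum_{t\le T}\mathrm{err}(g_t)$. This proves item 3.

Finally, a witness needs to be checked only when it is inserted and after an update. This takes $O(Kr)$ evaluations in total, and each round needs at most two more. □

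The output is a weighted vote of at most $M_1+1$ hypotheses and two constants, and it reads only the first view. For $M_1=M_2=M$, constant $\delta$ and $\rho=M^{-1/3}$, the algorithm makes $(1+o(1))M/\alpha$ queries.

**Corollary 3.5.** *Suppose $D$ satisfies the co-training assumption and $\lambda$-weak dependence, and view $i$ is a unit vector labeled by a homogeneous halfspace with margin $\gamma_i$, where $\gamma_1\ge\gamma_2$. Then error $\epsilon$ is achievable in polynomial time, with probability $1-\delta$, using*
$$O\Big(\frac{\gamma_1^{-2}+\log(1/(\gamma_2\delta))}{\alpha}+\gamma_2^{-2}\Big)\ \text{labels and}\ \ O\Big(\frac{\gamma_2^{-2}+\log(1/\delta)}{\lambda\epsilon}\Big)\ \text{unlabeled examples.}$$

*Proof.* The perceptron has mistake bound $\gamma_i^{-2}$ on view $i$. Apply Theorem 3.2 with $\rho=1$. □

The earlier bound for this problem was $\tilde O(1/(\gamma_2^2\alpha))$ labels.

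Weak dependence enters only through Lemma 3.3, so it can be relaxed to the expansion condition of Balcan et al. (2004), imposed on each class. In the notation of that lemma, expansion says $u_y\ge\lambda\min(w_y,1-w_y-u_y)$. This implies $u_y\ge\frac\lambda2w_y(1-w_y)$, which is all the proof needs.

## 4. Optimality of the Reduction

Our computational lower bounds use one family of instances. Let $\mathbb F$ be the field with $q=2^\ell$ elements, and let $X_1=X_2=\mathbb F^{M+1}$. A hypothesis is positive exactly on a hyperplane through the origin. Predicting positive on the span of the positive examples seen so far gives mistake bound $M$, in time $\mathrm{poly}(M,\ell)$.

For a pair of hyperplanes $V=(V_1,V_2)$, define $D_V$ as follows. With probability $\alpha$, the example is uniform on $V_1\times V_2$. Otherwise it is uniform on $(X_1\setminus V_1)\times(X_2\setminus V_2)$. The views are conditionally independent. Moreover, $V$ is the only pair of hyperplanes with zero disagreement, so an unbounded learner needs no labels.

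Fix $\eta\in(0,1)$, an integer $c\ge1$, and $\alpha=\alpha(M)\in[M^{-c},1/2]$. A learner for this family is *$c$-efficient* if its sample size, its running time and the evaluation time of its hypothesis are at most $(M\ell/\alpha)^c$. It *succeeds with $L$ labels* if it makes at most $L$ queries and outputs a hypothesis of error at most $(1-\eta)\alpha$. The constant hypothesis $-1$ already has error $\alpha$. We run the learner with
$$c'=c(c+2)+1,\qquad \ell=\lceil(2c'+2)\log_2M\rceil ,$$
and take success probabilities over a uniformly random $V$ and the run on $D_V$.

### 4.1. A Sharp Threshold for Stream-Based Co-Training

**Theorem 4.1.** *Assume one of the following.*

*(i) LPN is hard for every constant noise rate in $(0,1/2)$, and $\alpha\le M^{-a}$ for a constant $a>0$.*

*(ii) LPN with noise rate $1/\log^2\kappa$ is hard.*

*Then every $c$-efficient stream-based learner succeeds with $(1-\eta)M/\alpha$ labels with probability $o(1)$ as $M\to\infty$.*

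The proof is in Appendix A, and we outline it here. We embed an LPN instance of dimension $\kappa\approx\eta M/4$ into both views. The reduction can then generate unlabeled examples, and it knows a random subspace $U_i\subset V_i$ of dimension $M-\kappa$.

The reduction does not know the labels of the examples it generates. When the learner is about to query one, the reduction substitutes an example with a known label that the learner would also query, drawing positive examples from $U_1\times U_2$. The substitution is statistically invisible until nearly $M-\kappa$ positive labels have been revealed. If the LPN input is uniform, the labels are independent coins, and the learner can neither collect that many positive labels nor predict. A successful learner therefore distinguishes the two cases.

### 4.2. Pool-Based Co-Training

Substitution is impossible when the learner sees all examples before querying. A different argument shows that the dependence on $\alpha$ remains.

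**Theorem 4.2.** *Let $M^{\omega(1)}\le S(M)\le2^M$. Suppose $\mathrm{LPN}(\lfloor M/2\rfloor,p)$ is $S(M)$-hard for all large $M$, where $p=p(M)\le\ln(1/\alpha)/(8\ell)$. There is a constant $c_0>0$, depending only on $c$, such that every $c$-efficient pool-based learner succeeds with*
$$\frac{c_0\log S}{\alpha\log M}$$
*labels with probability $o(1)$.*

Under (i) or (ii), efficient pool-based learners thus need $\omega(1/\alpha)$ labels. If the same LPN problems are $2^{\kappa^\zeta}$-hard for a constant $\zeta\in(0,1)$, they need $\Omega(M^\zeta/(\alpha\log M))$ labels. The proof, in Appendix B, bounds the learner's behavior by a low-degree polynomial in the hidden labels. Each monomial involves few positive examples, so the reduction can plant them in advance.

### 4.3. The Number of Unlabeled Examples

**Theorem 4.3.** *For all $M\ge1$, $\lambda\in(0,1/2]$ and $\epsilon\in(0,1/132]$, there is a class with mistake bound $M$ and a family of $\lambda$-weakly dependent distributions with $\alpha\ge1/4$ such that the following holds. If a learner uses $N$ examples and $L$ queries, and has error at most $\epsilon$ with probability at least $7/8$ on every member of the family, then*
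$$L+\lambda N=\Omega(M/\epsilon).$$
*The learner may be pool-based and computationally unbounded.*

In the construction, the second view copies the first except with probability $\lambda$. An unlabeled example is then worth only $O(\lambda)$ labels. The proof is in Appendix C.

These lower bounds are worst-case over classes, as is the reduction they match. They leave room for better algorithms for particular classes. We also leave open whether the constant $1$ is optimal in the pool-based model, and whether the term $|M_1-M_2|$ is necessary.

## References

Abney, S. Bootstrapping. *ACL*, 2002.

Balcan, M.-F., Blum, A., and Yang, K. Co-training and expansion: Towards bridging theory and practice. *NIPS*, 2004.

Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

Blum, A. and Mansour, Y. Efficient co-training of linear separators under weak dependence. *COLT*, 2017.

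Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

Chen, A., De, A., and Vijayaraghavan, A. Learning a mixture of two subspaces over finite fields. *ALT*, 2021.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *COLT*, 1997.

Diakonikolas, I., Kane, D. M., and Ma, M. Active learning of general halfspaces: Label queries vs membership queries. arXiv:2501.00508, 2025.

Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. Fast co-training under weak dependence via stream-based active learning. *ICML*, 2024.

Dodis, Y., Kalai, Y. T., and Lovett, S. On cryptography with auxiliary input. *STOC*, 2009.

Goldwasser, S., Kalai, Y. T., Peikert, C., and Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.

Ishai, Y., Prabhakaran, M., and Sahai, A. Secure arithmetic computation with no honest majority. *TCC*, 2009.

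Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 1990.

Littlestone, N. From on-line to batch learning. *COLT*, 1989.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Liu, H., Wang, X., Yang, K., and Yu, Y. The hardness of LPN over any integer ring and field for PCG applications. *EUROCRYPT*, 2024.

Muslea, I., Minton, S., and Knoblock, C. A. Active learning with multiple views. *JAIR*, 2006.

# Supplemental Material

## A. The Stream-Based Lower Bound

Put $N=M^{c'}$. For large $M$, a $c$-efficient learner reads at most $M^{c(c+2)}$ examples, and $q\ge(MN)^2\ge2/\alpha$.

For a pair of subspaces $A=(A_1,A_2)$, define a distribution $\mu_A$ on labeled examples. With probability $\alpha$, it gives a uniform element of $A_1\times A_2$ with label $+1$. Otherwise it gives a uniform element of $X$ with label $-1$. We compare two experiments, both with data from $\mu_A$.

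- In the *real* experiment, $A=V$ is a uniformly random pair of hyperplanes. Here $\mu_V$ is within $2/q$ of the labeled version of $D_V$.
- In the *null* experiment, $A=(X_1,X_2)$. Here the labels are independent of the examples.

A *tester* has the same access to data as a learner, and either accepts or rejects.

**Lemma A.1** (From learning to testing). *Suppose a $c$-efficient learner succeeds with $L$ labels with probability at least $\beta$. Let $b\le M$ satisfy $b\to\infty$. Then there is a $\mathrm{poly}(M)$-time tester in the same access model that uses at most $N$ examples and $L+\lceil b/\alpha\rceil$ queries. It accepts with probability at least $\beta-o(1)$ in the real experiment and $o(1)$ in the null experiment.*

*Proof.* Run the learner with its resource bounds enforced, and reject if it attempts more than $L$ queries. Then query $n_0=\lceil b/\alpha\rceil\le M^{c+1}$ fresh examples. Accept if the hypothesis errs on at most $(1-\eta/2)\alpha n_0$ of them.

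By Chebyshev's inequality, a hypothesis of error at most $(1-\eta)\alpha$ is rejected with probability at most $4/(\eta^2b)$. Replacing $D_V$ by $\mu_V$ changes the acceptance probability by at most $2N/q$. In the null experiment every hypothesis has error at least $\alpha$, so its number of errors stochastically dominates $\mathrm{Bin}(n_0,\alpha)$. It is therefore accepted with probability at most $4/(\eta^2b)$. □

**Lemma A.2** (Embedding LPN). *Let $1\le\kappa<M$, $u=M-\kappa$ and $p\le\ln(1/\alpha)/(8\ell)$. There is a randomized procedure that chooses a pair of subspaces $U=(U_1,U_2)$ and then maps each block of $2\ell$ vectors in $\mathbb F_2^{\kappa+1}$ to a point of $X$. Given its random choices, it runs in polynomial time.*

*If the inputs are $\mathrm{LPN}(\kappa,p)$ samples, there is a random $A$, distributed as in the real experiment, such that conditionally on $A$:*

1. *$U_1,U_2$ are independent uniform $u$-dimensional subspaces of $A_1,A_2$;*
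2. *the outputs are independent unlabeled samples from $\mu_A$, and are independent of $U$.*

*If the inputs are uniform, the same holds with $A=(X_1,X_2)$.*

*Proof.* Suppose first that the inputs are LPN samples with secret $s$. Put $w=(s,1)$ and $W=\{v\in\mathbb F^{\kappa+1}:\langle v,w\rangle=0\}$. A sample with noise bit $e$ is uniform among the binary vectors whose inner product with $w$ is $e$.

*Packing.* Fix a basis $\beta_1,\dots,\beta_\ell$ of $\mathbb F$ over $\mathbb F_2$. Index a block as $v_{ij}$, for $i\in[2]$ and $j\in[\ell]$, with noise bits $e_{ij}$. Form $v_i=\sum_j\beta_jv_{ij}$. This is a bijection from blocks to $(\mathbb F^{\kappa+1})^2$, and $\langle v_i,w\rangle=\sum_j\beta_je_{ij}$. Given the noise, $(v_1,v_2)$ is therefore uniform on one fiber of the map
$$(v_1,v_2)\mapsto(\langle v_1,w\rangle,\langle v_2,w\rangle)\in\mathbb F^2 .$$
It is the zero fiber $W^2$ with probability $\theta=(1-p)^{2\ell}\ge e^{-4p\ell}\ge\sqrt\alpha$.

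*Mixing.* Draw a fresh uniform $G\in GL_2(\mathbb F)$, and replace the pair by $(G_{11}v_1+G_{12}v_2,\;G_{21}v_1+G_{22}v_2)$. This maps the fiber over $z\in\mathbb F^2$ bijectively to the fiber over $Gz$. For $z\ne0$, the vector $Gz$ is uniform on $\mathbb F^2\setminus\{0\}$. So the new pair is uniform on $W^2$ with probability $\theta$, and uniform on its complement otherwise. Equivalently, its law is
$$\theta'\,\mathrm{Unif}(W^2)+(1-\theta')\,\mathrm{Unif}\big((\mathbb F^{\kappa+1})^2\big),\qquad\theta'=\frac{\theta-q^{-2}}{1-q^{-2}} .$$
Since $\alpha\le1/2$ and $q\ge2/\alpha$, we have $\theta'\ge\sqrt\alpha-\alpha^2/4\ge\alpha$. Keep the pair with probability $\alpha/\theta'$, and otherwise replace it by a uniform pair. The weight of $\mathrm{Unif}(W^2)$ becomes exactly $\alpha$.

*Lifting.* At the start, choose independent uniform linear surjections $\psi_i:X_i\to\mathbb F^{\kappa+1}$, and set $U_i=\ker\psi_i$. For each block, output independent uniform points $x_i\in\psi_i^{-1}(v_i)$. Put $A_i=\psi_i^{-1}(W)$. For each fixed $s$, invariance under $GL(X_i)$ shows that $A_i$ is a uniform hyperplane and that $U_i$ is a uniform $u$-dimensional subspace of it. Given $s,\psi_1,\psi_2$, the outputs are independent with law
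$$\alpha\,\mathrm{Unif}(A_1\times A_2)+(1-\alpha)\,\mathrm{Unif}(X).$$
This law depends only on $A$, which proves both claims.

If the inputs are uniform, every step preserves uniformity for each choice of $\psi_1,\psi_2$, and the kernels are uniform subspaces. □

**Fact A.3.** *Let $E\subseteq A_i$ be subspaces with $\dim E+j\le u\le\dim A_i$. Let $U_i$ be uniform among the $u$-dimensional subspaces with $E\subseteq U_i\subseteq A_i$, and draw $j$ independent uniform vectors from $U_i$. Their joint law is within $2q^{\dim E+j-u-1}$ of uniform on $A_i^j$.*

*Proof.* Whether they are drawn from $U_i$ or from $A_i$, the vectors are linearly dependent modulo $E$ with probability at most $\sum_{a<j}q^{\dim E+a-u}\le2q^{\dim E+j-u-1}$. Both laws are invariant under the automorphisms of $A_i$ that fix $E$ pointwise. These automorphisms act transitively on tuples that are independent modulo $E$. So the two laws coincide conditionally on independence. □

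The next lemma is the main step. It shows that label queries can be answered without knowing any label of the given data.

**Lemma A.4** (Simulating label queries). *Let $u\ge2$ and $R\ge1$. Consider a stream-based tester that reads at most $N$ examples and halts once it has received $u-1$ positive labels. Given only $U$ and the unlabeled samples of Lemma A.2, its execution on $\mu_A$ can be simulated to within distance $O(N(q^{-1/2}+1/R))$. The simulator is the same in both experiments. For each example, it uses $R$ samples from $\mu_U$ and $O(R)$ runs of one step of the tester.*

*Proof.* Condition on $A$ and on the tester's coins. The *history* $h$ lists the examples delivered so far and the labels of those queried. It determines the set $Q\subseteq X$ of examples that the tester would query if they came next. Membership in $Q$ can be decided by running a copy of the tester.

One step of the simulator is as follows. Take the next unlabeled sample $x$. If $x\notin Q$, deliver it. If $x\in Q$, discard it, draw $R$ labeled examples from $\mu_U$, and deliver the first one that lies in $Q$, together with its label. If there is none, fail.

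Let $E_i$ be the span of the $i$-th views of the examples labeled positive in $h$. Before any step, $\dim E_i\le u-2$. Let $\nu_h$ be the uniform distribution on pairs $U$ of $u$-dimensional subspaces with $E_i\subseteq U_i\subseteq A_i$.

The simulator is a Markov chain on states $(h,U)$, with one extra state for failure. Define an *ideal* chain in which $h$ evolves as in the true execution on $\mu_A$, and $U$ is redrawn from $\nu_h$ after every step. The two chains have the same initial law. Consider the hybrids that follow the ideal chain for some number of steps and the simulator afterwards. Comparing consecutive hybrids, it suffices to prove the following claim: for each fixed $h$, with $U\sim\nu_h$, one step of the two chains gives laws within $O(q^{-1/2}+1/R)$.

Put $\omega=\mu_A(Q)$, $\omega_U=\mu_U(Q)$ and $\bar\mu=\mathbb E_U[\mu_U]$. Apply Fact A.3 with $j=2$ in each view. It shows that $\mathbb E_U[\mu_U\times\mu_U]$ is within $4/q$ of $\mu_A\times\mu_A$. Hence $\|\bar\mu-\mu_A\|_1\le8/q$, and
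$$\mathbb E(\omega_U-\omega)^2=(\mathbb E\,\omega_U^2-\omega^2)-2\omega(\mathbb E\,\omega_U-\omega)\le12/q.\tag{4}$$

Outcomes without a query have the same probabilities in both chains, because they leave $\nu_h$ unchanged. Now consider an outcome $(z,U)$, where $z$ is a labeled example in $Q$. Its probability in the ideal chain is $\mu_A(z)\nu_{h,z}(U)$, where $\nu_{h,z}$ refers to the extended history. Its probability in the simulator is
$$\nu_h(U)\,\mu_U(z)\,\frac{\sigma_U}{\omega_U},\qquad\text{where }\ \sigma_U=\omega\big(1-(1-\omega_U)^R\big),$$
interpreted as $0$ if $\omega_U=0$. We compare both with the intermediate measure
$$\nu_h(U)\,\mu_U(z)=\bar\mu(z)\,\nu_{h,z}(U).\tag{5}$$
Identity (5) is Bayes' rule. For negative $z$, the likelihood $\mu_U(z)$ does not depend on $U$. For positive $z$, it equals $\alpha q^{-2u}$ if $z\in U_1\times U_2$ and $0$ otherwise.

By the right side of (5), the $\ell_1$ distance from the ideal measure to the intermediate one is at most $8/q$. By the left side and (4), the $\ell_1$ distance from the intermediate measure to the simulator's is
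$$\mathbb E|\sigma_U-\omega_U|\le\mathbb E|\omega-\omega_U|+\mathbb E\big[\omega_U(1-\omega_U)^R\big]\le\sqrt{12/q}+1/R .$$
The failure probability is the difference between the total masses of the querying outcomes in the two chains. It is therefore at most the sum of these two bounds. This proves the claim. □

*Proof of Theorem 4.1.* Suppose the success probability is at least a constant $\beta>0$ for infinitely many $M$. Apply Lemma A.1 with $b=\sqrt M$. For large $M$, the resulting tester makes at most $(1-\eta/2)M/\alpha$ queries.

Put $\kappa=\lfloor\eta M/4\rfloor$ and $u=M-\kappa\ge(1-\eta/4)M$. Modify the tester to halt and accept as soon as it receives $u-1$ positive labels. This cannot lower its acceptance probability in the real experiment. In the null experiment, its answers are independent coins of bias $\alpha$. The number of positive answers is then dominated by a binomial variable with mean at most $(1-\eta/2)M$ and variance at most $M$. By Chebyshev's inequality, the new rule applies with probability $O(1/(\eta^2M))$. So the modified tester still distinguishes the experiments with advantage $\beta-o(1)$.

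In case (i), take the constant noise rate $p=a/(32(c'+1))$. In case (ii), take $p=1/\log^2\kappa$. In both cases, $p\le\ln(1/\alpha)/(8\ell)$ for large $M$.

Compose Lemmas A.2 and A.4 with $R=MN$. Since $q\ge(MN)^2$, the simulation error is $O(1/M)$. We obtain a procedure that distinguishes $\mathrm{LPN}(\kappa,p)$ samples from uniform vectors with advantage $\beta-o(1)$. All its random choices, including the samples from $\mu_U$, are independent of its input. By averaging, they can be fixed without lowering the advantage. The resulting circuit has size $\mathrm{poly}(M)=\mathrm{poly}(\kappa)$, and it exists for infinitely many $\kappa$. This contradicts the hardness of LPN. □

## B. The Pool-Based Lower Bound

We keep the notation of Appendix A. The proof uses truncated inclusion–exclusion, a classical tool for limited independence (see Linial & Nisan, 1990).

*Proof of Theorem 4.2.* Let $d$ be the largest odd integer with $\Gamma:=(N+1)^{2d}\le S^{1/3}$. Then $d=\Theta(\log S/\log M)$, so $d\to\infty$ and $d=o(M)$. It suffices to rule out a learner that succeeds with $d/(32\alpha)$ labels, with probability at least a constant $\beta>0$, for infinitely many $M$.

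Apply Lemma A.1 with $b=d/32$, pad the queries, and fix the tester's coins by averaging. We obtain a deterministic tester on a pool $\mathbf x=(x^{(1)},\dots,x^{(N)})$ that makes exactly $L=\lfloor d/(8\alpha)\rfloor$ distinct queries and satisfies
$$\Pr_{\rm null}[\text{reject}]-\Pr_{\rm real}[\text{reject}]\ge\beta-o(1).\tag{6}$$

Let $Y_j\in\{0,1\}$ indicate that example $j$ is positive, and write $Y_I=\prod_{j\in I}Y_j$. For $\sigma\in\{0,1\}^L$, run the tester on $\mathbf x$ with answer sequence $\sigma$. Let $P_\sigma$ and $Z_\sigma$ be the sets of indices answered positive and negative, and let $\mathrm{rej}_\sigma$ indicate rejection. These depend only on $\mathbf x$ and $\sigma$, and
$$\mathbf 1[\text{reject}]=\sum_\sigma\mathrm{rej}_\sigma\,Y_{P_\sigma}\prod_{j\in Z_\sigma}(1-Y_j).$$
Writing $|\sigma|$ for the number of ones in $\sigma$, define
$$\Phi=\sum_{|\sigma|\le d}\mathrm{rej}_\sigma\,Y_{P_\sigma}\sum_{J\subseteq Z_\sigma,\ |J|\le d}(-1)^{|J|}Y_J .$$
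Since $d$ is odd, the Bonferroni inequalities give, for every index set $Z$,
$$0\le\prod_{j\in Z}(1-Y_j)-\sum_{J\subseteq Z,\ |J|\le d}(-1)^{|J|}Y_J\le\sum_{J\subseteq Z,\ |J|=d+1}Y_J .$$
Thus $\Phi\le\mathbf 1[\text{reject}]$ always.

In the null experiment, the $Y_j$ are independent of each other and of $\mathbf x$. More than $d$ positive answers occur with probability at most $\binom L{d+1}\alpha^{d+1}$, and $\sum_\sigma\alpha^{|\sigma|}=(1+\alpha)^L$. Therefore
$$\Pr_{\rm null}[\text{reject}]-\mathbb E_{\rm null}\Phi\le\binom L{d+1}\alpha^{d+1}\big(1+(1+\alpha)^L\big)\le(e/8)^{d+1}(1+e^{d/8})=o(1).\tag{7}$$

We next compare the two expectations of $\Phi$. Collect terms to write $\Phi=\sum_{|I|\le2d}\phi_I(\mathbf x)Y_I$. There are at most $\Gamma$ sets $I$ and at most $\Gamma$ pairs $(\sigma,J)$. So $|\phi_I|\le\Gamma$, and $\phi_I$ has a circuit of size $\Gamma\cdot\mathrm{poly}(M)$. In both experiments,
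$$\mathbb E[\phi_IY_I]=\alpha^{|I|}\,\mathbb E[\phi_I\mid Y_I=1].$$
Given $A$ and $Y_I=1$, the pool entries are independent. Those in $I$ are uniform on $A_1\times A_2$, and the others are unlabeled samples from $\mu_A$.

Fix $I$, and apply Lemma A.2 with $\kappa=\lfloor M/2\rfloor$. Fill the positions outside $I$ with its outputs, and those in $I$ with uniform elements of $U_1\times U_2$. By Fact A.3, in either experiment this pool is within $4q^{2d-u-1}\le2^{-M}\le1/S$ of the conditional law above.

Now output $1$ with probability $(1+\phi_I(\mathbf x)/\Gamma)/2$. For each fixing of the random choices, this is an LPN distinguisher of size $\Gamma\cdot\mathrm{poly}(M)\le S$. Its advantage is thus at most $1/S$. Hence the two conditional expectations of $\phi_I$ differ by at most $6\Gamma/S$. Summing over $I$ gives
$$|\mathbb E_{\rm real}\Phi-\mathbb E_{\rm null}\Phi|\le6\Gamma^2/S=o(1).$$
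With (7), this yields
$$\Pr_{\rm real}[\text{reject}]\ge\mathbb E_{\rm real}\Phi\ge\Pr_{\rm null}[\text{reject}]-o(1),$$
contradicting (6). □

## C. The Lower Bound on Unlabeled Examples

*Proof of Theorem 4.3.* Put $n=\lfloor1/(33\epsilon)\rfloor\ge4$. Each view has domain $\{a_+,a_-\}\cup([M]\times[n])$, and we call $\{j\}\times[n]$ *block $j$*. A hypothesis is indexed by $(i_1,\dots,i_M)\in[n]^M$. It is positive exactly on $a_+$ and the points $(j,i_j)$. Memorizing positive points gives mistake bound $M$.

Both views have the same target. Let $\nu$ give mass $1/4$ to each of $a_+,a_-$ and mass $1/(2Mn)$ to every other point. Draw $x_1\sim\nu$. With probability $1-\lambda$, set $x_2=x_1$. Otherwise, draw $x_2$ from $\nu$ conditioned on having the label of $x_1$. This distribution is $\lambda$-weakly dependent and has $\alpha\ge1/4$.

We simulate the learner using only membership queries to the target. A copied example costs no queries. For a resampled example, query $x_1$, and then query independent draws from $\nu$ until the label matches. This costs $1+\sum_y\alpha_y\cdot\alpha_y^{-1}=3$ queries in expectation. The expected total number of membership queries is thus at most $L+3\lambda N$.

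Choose the target uniformly. Let $Q_j$ count the membership queries in block $j$. Call the block *wrong* if the output $\hat h$ misclassifies $(x,x)$ for some $x$ in it.

Fix all coins and all target indices except $i_j$. Consider the reference run in which every query in block $j$ is answered negative. If the actual run has $Q_j\le n/4$ and block $j$ is not wrong, one of two cases holds.

- The point $(j,i_j)$ is among the first $\lfloor n/4\rfloor$ queries of the reference run in that block.
- The two runs coincide, and $(j,i_j)$ is the unique point of the block that the reference output labels positive.

At most $n/4+1\le n/2$ values of $i_j$ qualify. By Markov's inequality,
$$\Pr[\text{block }j\text{ is wrong}]\ge\frac12-\frac{4\,\mathbb EQ_j}{n}.$$

Suppose $L+3\lambda N\le Mn/16$. Then the expected number of wrong blocks is at least $M/4$. As there are only $M$ blocks, at least $M/8$ of them are wrong with probability at least $1/7$. Each wrong block contributes error at least $(1-\lambda)/(2Mn)\ge1/(4Mn)$. So for some target, the error is at least $1/(32n)>\epsilon$ with probability at least $1/7$, a contradiction. Therefore $L+3\lambda N>Mn/16=\Omega(M/\epsilon)$. □
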